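\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathbf A}
\newcommand{\G}{\mathbf G}
\newcommand{\Hm}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\R}{\mathbf R}
\newcommand{\W}{\mathbf W}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}

\title{A Short Convergence Proof for the\\ One-Bit Null Space Learning Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The One-Bit Null Space Learning Algorithm (OBNSLA) of Noam and Goldsmith is a cyclic Jacobi iteration on an $n\times n$ Hermitian matrix, with rotation angles that are found only to an accuracy $\eta$. This paper gives a short proof of its global linear convergence theorem. As in the original analysis, we consider complete row-cyclic sweeps with angles of at most $\pi/4$. The proof bounds a sweep by a power of one fixed $2\times2$ matrix. It yields the original inequality for every $n\ne3$, and for $n\ge5$ it improves the contraction factor from $1-2^{-(n-1)(n-2)/2}$ to $1-1/(10\cdot6^{n-4})$.

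For $n=3$ the original inequality is false. We give a counterexample, and we prove the inequality with the factor $6/11$ in place of $1/2$. We also prove quadratic convergence, up to an $O(\eta^2)$ term, when the diagonal is sorted before each sweep.
\end{abstract}

\section{Introduction}

A multi-antenna Secondary User (SU) can share a band with a Primary User (PU) by transmitting in the null space of the channel between them. Zhang and Liang \cite{ZL} studied such transmission when this channel is known. Noam and Goldsmith showed that the null space can be learned without help from the PU, first from a monotone function of the interference \cite{NG0} and then from one-bit comparisons \cite{NG}. The second method, the OBNSLA, carries out the Cyclic Jacobi Technique (CJT) with approximate rotation angles.

The basic convergence result for the OBNSLA is \cite[Theorem 3]{NG}. Let $\G$ be the $n\times n$ Hermitian matrix being diagonalized, $P_k$ the off-diagonal norm after $k$ rotations, and $\eta$ the accuracy of the angles. The theorem asserts that a sweep of $N=n(n-1)/2$ rotations satisfies
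\begin{equation}\label{NGbound}
P_{k+N}^2\le\bigl(1-2^{-(n-1)(n-2)/2}\bigr)P_k^2+(7+2\sqrt2)(n^2-n)\eta^2\|\G\|^2 .
\end{equation}
Its proof expands matrix entries in products of sines and cosines, and carries these products and the errors through a recursion over shrinking submatrices.

Our main contribution is a proof that needs neither the expansions nor the recursion over submatrices. We solve each rotation for one of its inputs and one of its outputs. This gives two linear inequalities with constant coefficients, which are then summed along the diagonals of the matrix. The errors enter only as an initial value.

The argument proves \eqref{NGbound} for $n\neq3$, with a better contraction factor for $n\ge5$. It cannot be extended to $n=3$, where we show that \eqref{NGbound} fails and give a corrected bound. As a by-product, we obtain a short proof of quadratic convergence for sweeps that start from a sorted diagonal.

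\section{The One-Bit Null Space Learning Problem}

Let $\Hm$ be the channel from the SU's $n\ge2$ antennas to the PU, and let $\G=\Hm^*\Hm$. The SU does not know $\G$, but it can find out which of two transmitted vectors $\mathbf x$ gives the larger interference $\mathbf x^*\G\mathbf x$. Its aim is a unitary $\W$ for which $\W^*\G\W$ is nearly diagonal, since the columns of $\W$ then reveal the null space of $\Hm$.

In the analysis, $\G$ may be any Hermitian matrix. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

\section{The One-Bit Null Space Learning Algorithm}

\subsection{Review of the Cyclic Jacobi Technique}

For $l<m$, let $\R_{l,m}(\theta,\phi)$ agree with the identity except in rows and columns $l,m$, where it equals
\[
\begin{bmatrix}c&-\bar s\\ s&c\end{bmatrix},\qquad c=\cos\theta,\quad s=e^{-i\phi}\sin\theta .
\]
Starting from $\A_0=\G$, each step replaces the current matrix $\A=(a_{ij})$ by $\R_{l,m}^*\A\R_{l,m}$. We call this step rotation $(l,m)$. We write $\A_k$ for the matrix after $k$ steps and $P_k$ for the norm of its strictly upper triangular part. A \emph{sweep} consists of $N$ rotations in the row-cyclic order
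\[
(1,2),(1,3),\dots,(1,n),(2,3),\dots,(2,n),\dots,(n-1,n).
\]
From now on $k$ is a multiple of $N$, so that steps $k+1,\dots,k+N$ form a sweep. This is the setting of the proof in \cite[Appendix A]{NG}.

Within a given sweep, let $p_{lm}$ (the pivot) and $e_{lm}$ (the residual) be the values of $|a_{lm}|$ just before and just after rotation $(l,m)$, and put
\[
D=\sum_{l<m}p_{lm}^2,\qquad E=\sum_{l<m}e_{lm}^2 .
\]
Rotation $(l,m)$ preserves $|a_{ql}|^2+|a_{qm}|^2$ for each $q\ne l,m$. It therefore changes the squared off-diagonal norm by $e_{lm}^2-p_{lm}^2$, and we have the classical identity
\begin{equation}\label{energy}
P_{k+N}^2=P_k^2-D+E .
\end{equation}

The exact CJT has $E=0$. Forsythe and Henrici \cite{FH} proved its convergence. The linear rate for $|\theta|\le\pi/4$ is due to Henrici and Zimmermann \cite{HZ} in the real case and to Fernando \cite{F} in the complex case. These results are the closest predecessors of \eqref{NGbound}. Hari and Begovi\'c Kova\v c \cite{HB} treat a wider class of orderings, by induction on $n$ and an expansion in products of sines and cosines. Some restriction on the ordering is needed, since for $n\ge4$ there are cyclic orderings under which one sweep gains arbitrarily little \cite{BH}. For quadratic convergence, see Wilkinson \cite{W}, van Kempen \cite{K} and Hari \cite{H}.

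\subsection{The One-Bit Line Search}

Put $g=(a_{ll}-a_{mm})/2$ and $b=e^{-i\phi}a_{lm}$. Multiplying out, the entries $(l,l)$ and $(l,m)$ after the rotation are
\begin{align}
S(\theta,\phi)&=\tfrac12(a_{ll}+a_{mm})+g\cos2\theta+\operatorname{Re}b\,\sin2\theta,\label{diag}\\
a_{lm}^{+}&=e^{i\phi}\bigl(\operatorname{Re}b\,\cos2\theta-g\sin2\theta+i\operatorname{Im}b\bigr).\label{off}
\end{align}
The value $S$ is the interference caused by a vector that the SU can transmit. The OBNSLA uses bisection to minimize $S(\pi/4,\cdot)$ and then $S(\cdot,\phi)$, and it reduces the second angle modulo $\pi/2$ to $[-\pi/4,\pi/4]$. Like \cite{NG}, we use only the following property of the result.

\emph{Accuracy Condition (AC):} In every rotation, $\phi$ is within $\eta$ of a minimizer of $S(\pi/4,\cdot)$; the angle $\theta$ is within $\eta$, modulo $\pi/2$, of a minimizer of $S(\cdot,\phi)$; and $|\theta|\le\pi/4$.

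\begin{lemma}\label{residual}
Under the AC, every sweep satisfies $E\le\frac52N\eta^2\|\G\|^2$.
\end{lemma}
\begin{IEEEproof}
Let $\rho^2=g^2+|a_{lm}|^2$, so that $2\rho^2\le\|\A\|^2=\|\G\|^2$. At a minimizer of $S(\pi/4,\cdot)$ the number $b$ is real, so $|\operatorname{Im}b|\le\rho\eta$. The real part of the bracket in \eqref{off} is $\frac12\partial S/\partial\theta$. It vanishes at every minimizer of $S(\cdot,\phi)$ and at its translates by multiples of $\pi/2$, and its derivative has modulus at most $2\rho$. Hence
\[
e_{lm}^2\le(2\rho\eta)^2+(\rho\eta)^2\le\tfrac52\eta^2\|\G\|^2 .
\]
\end{IEEEproof}

\section{Algorithm Convergence}

Our main result is the following.

\begin{theorem}\label{main}
Let $\kappa_2=1$, $\kappa_3=11/5$, $\kappa_4=8$, and $\kappa_n=10\cdot6^{n-4}$ for $n\ge5$. Under the AC, every sweep satisfies
\begin{equation}\label{mainbound}
P_{k+N}^2\le\Bigl(1-\frac1{\kappa_n}\Bigr)P_k^2+\frac{15}2(n^2-n)\eta^2\|\G\|^2 .
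\end{equation}
In particular, \eqref{NGbound} holds for every $n\ne3$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{AppMain}.
\end{IEEEproof}

In view of \eqref{energy}, the task is to show that the pivots and residuals cannot all be small unless $P_k$ is small. The proof does this through the inequality
\begin{equation}\label{key}
P_k\le\sqrt D\,\cosh t_n+\sqrt E\,\sinh t_n,\qquad t_n=(n-2)\ln(1+\sqrt2),
\end{equation}
which holds for arbitrary rotations with $|\theta|\le\pi/4$. Its one device is to exchange an input and an output of a rotation, which turns it into a hyperbolic rotation. This exchange is standard in other contexts; see Higham \cite{Hi}.

For the exact CJT, \eqref{energy} and \eqref{key} give $P_{k+N}\le P_k\tanh t_n$. The guaranteed relative gain per sweep is thus $e^{-O(n)}$, compared with $e^{-\Theta(n^2)}$ in \eqref{NGbound}. We have not found a bound of this order in the literature.

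The exclusion of $n=3$ is necessary.

\begin{proposition}\label{counter}
Let $n=3$. For every sufficiently small $\eta>0$ there are a singular positive semidefinite $\G$ and a sweep satisfying the AC for which \eqref{NGbound} fails.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{AppCounter}.
\end{IEEEproof}

The discrepancy comes from a cross term, which is dropped in \cite[Appendix A]{NG} when the bound on an entry $\tilde g_{q,1}$ is squared. Theorem \ref{main} repairs the case $n=3$ by replacing the factor $1/2$ with $6/11$. Alternatively, one can keep the factor and restore the cross term. For $n=3$, \eqref{key} gives $2D\ge P_k^2-2P_k\sqrt E$, and so
\[
P_{k+3}^2\le\tfrac12P_k^2+P_k\sqrt E+E .
\]

We turn to the asymptotic rate. For this purpose, \cite{NG} modifies the algorithm by permuting the columns of $\W$ between sweeps, which does not affect $P_k$. We take this permutation to be the one that sorts the diagonal, so that the columns causing the least interference come last.

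\begin{theorem}\label{quad}
Suppose that $\G$ has at least two distinct eigenvalues, and let $3\delta$ be the smallest gap between distinct eigenvalues. If the diagonal of $\A_k$ is nonincreasing, then under the AC
\[
P_{k+N}^2\le96n^3\,\frac{P_k^4}{\delta^2}+2(n^2-n)\eta^2\|\G\|^2 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{AppQuad}.
\end{IEEEproof}

This is the estimate of \cite[Theorem 4]{NG} for sorted sweeps, without its two mixed terms and without its smallness assumption on $P_k$.

\section{Summary and Future Research}

A row-cyclic sweep with angles of at most $\pi/4$ is controlled by the $(n-2)$th power of a fixed $2\times2$ matrix. This gives the linear convergence of the OBNSLA in every dimension, with the bound of \cite{NG} for $n\ne3$ and a corrected bound for $n=3$. We have not treated windows of $N$ rotations that straddle two sweeps, or the refinement for eigenvalue clusters in \cite[Theorem 5]{NG}. It would be interesting to know whether the worst-case gain per sweep is really exponentially small in $n$.

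\appendices

\section{Proof of Theorem \ref{main}}\label{AppMain}

Fix a sweep. For $l<m$, let $a^-_{ij}$ and $a^+_{ij}$ be the entries just before and just after rotation $(l,m)$, and define $x_{lm},y_{lm}\ge0$ by
\[
x_{lm}^2=\sum_{l<q\le m}|a^+_{ql}|^2+\sum_{q>m}e_{lq}^2,\qquad
y_{lm}^2=\sum_{l\le q<m}|a^-_{qm}|^2+\sum_{q<l}p_{qm}^2 .
\]
Then
\begin{equation}\label{ends}
\sum_l x_{l,l+1}^2=E,\qquad \sum_m y_{m-1,m}^2=D,\qquad \sum_m y_{1m}^2=P_k^2 .
\end{equation}
The first two identities are immediate. The third holds because the rotations preceding $(1,m)$ have both indices below $m$, so they preserve the norm of $(a_{qm})_{q<m}$.

\emph{Step 1: One rotation.}
Let $m-l\ge2$. Let $\uu,\vv$ be the vectors $(a_{ql})_{l<q<m}$ and $(a_{qm})_{l<q<m}$ just before rotation $(l,m)$, and let $\uu',\vv'$ be the same vectors just after it. Then $\uu'=c\uu+s\vv$ and $\vv'=c\vv-\bar s\uu$. Solving for $\uu'$ and $\vv$ gives
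\[
\uu'=(\uu+s\vv')/c,\qquad \vv=(\bar s\uu+\vv')/c .
\]
Since $1/c\le\sqrt2$ and $|s|/c\le1$,
\begin{equation}\label{exchange}
\|\uu'\|\le\sqrt2\|\uu\|+\|\vv'\|,\qquad \|\vv\|\le\|\uu\|+\sqrt2\|\vv'\| .
\end{equation}
With $\alpha^2=\sum_{q\ge m}e_{lq}^2$ and $\beta^2=\sum_{q\le l}p_{qm}^2$, we have
\begin{equation}\label{link}
\begin{aligned}
x_{lm}^2&=\|\uu'\|^2+\alpha^2,&\qquad x_{l,m-1}^2&=\|\uu\|^2+\alpha^2,\\
y_{lm}^2&=\|\vv\|^2+\beta^2,& y_{l+1,m}^2&=\|\vv'\|^2+\beta^2 .
\end{aligned}
\end{equation}
Only the last of these needs comment. Between $(l,m)$ and $(l+1,m)$ come the rotations $(l,j)$ with $j>m$, which do not touch $\vv'$, and the rotations $(l+1,j)$ with $j<m$, which mix its entries unitarily. By \eqref{exchange}, \eqref{link} and the triangle inequality in the plane,
\begin{equation}\label{rec}
x_{lm}\le\sqrt2\,x_{l,m-1}+y_{l+1,m},\qquad y_{lm}\le x_{l,m-1}+\sqrt2\,y_{l+1,m}.
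\end{equation}

\emph{Step 2: Summing along diagonals.}
For $1\le d\le n-1$, let $X_d$ and $Y_d$ be the norms of the vectors
\[
\bigl(x_{l,\min(l+d,n)}\bigr)_{1\le l<n}\qquad\text{and}\qquad\bigl(y_{\max(m-d,1),m}\bigr)_{1<m\le n}.
\]
By \eqref{ends}, $X_1=\sqrt E$, $Y_1=\sqrt D$ and $Y_{n-1}=P_k$. When $d$ increases by one, each coordinate either stays the same or obeys \eqref{rec} with $m-l=d+1$. Different coordinates of one vector draw on different coordinates of the other. The triangle inequality therefore gives, componentwise,
\[
\begin{bmatrix}X_{d+1}\\Y_{d+1}\end{bmatrix}\le
\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}\begin{bmatrix}X_d\\Y_d\end{bmatrix}.
\]
This nonnegative matrix has eigenvalues $(1+\sqrt2)^{\pm1}$. Its $(n-2)$th power has $\cosh t_n$ on the diagonal and $\sinh t_n$ off it. This proves \eqref{key}.

\emph{Step 3: The constants.}
We claim that
\begin{equation}\label{kappa}
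P_k^2\le\kappa_n(D+5E).
\end{equation}
By \eqref{key} and the Cauchy--Schwarz inequality, this holds with the constant $\cosh^2t_n+\frac15\sinh^2t_n$. That constant is $1$ for $n=2$ and $11/5$ for $n=3$. For $n\ge5$ it is at most $\frac65\cdot50\cdot6^{n-5}=\kappa_n$, because $\cosh^2t_5=50$ and $\cosh t_{n+1}\le(1+\sqrt2)\cosh t_n$.

For $n=4$ we use \eqref{rec} directly:
\[
y_{13}\le x_{12}+\sqrt2\,y_{23},\qquad
y_{14}\le x_{13}+\sqrt2\,y_{24}\le\sqrt2\,x_{12}+\sqrt2\,x_{23}+y_{23}+2y_{34}.
\]
With $M=y_{23}^2+y_{34}^2+5x_{12}^2+5x_{23}^2$, the Cauchy--Schwarz inequality gives $y_{13}^2\le\frac{11}5M$ and $y_{14}^2\le\frac{29}5M$. By \eqref{ends}, $P_k^2\le y_{12}^2+8M\le8(D+5E)$, which completes the proof of \eqref{kappa}.

Substituting \eqref{kappa} into \eqref{energy} gives $P_{k+N}^2\le(1-1/\kappa_n)P_k^2+6E$, and Lemma \ref{residual} yields \eqref{mainbound}. Finally, $15/2<7+2\sqrt2$, and $\kappa_n\le2^{(n-1)(n-2)/2}$ for $n\ne3$. Indeed, equality holds for $n=2$ and $n=4$, and for $n=5$ the inequality reads $60\le64$. After that, each increase of $n$ multiplies the left side by $6$ and the right side by at least $16$. \hfill$\Box$

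\section{Proof of Proposition \ref{counter}}\label{AppCounter}

Let the leading $2\times2$ block of $\G$ be $\operatorname{diag}(10,0)$, and let the first angle satisfy $\eta/2\le|\theta_1|\le\eta$, as the AC permits.\footnote{The bisection of \cite[Algorithm 1]{NG} does make such an error. For small $\eta$ it returns an odd multiple of its final step, and this step lies in $[\eta/2,\eta)$.} By \eqref{off}, $e_{12}=5|\sin2\theta_1|\ge5\sin\eta$.

The first rotation is determined by the leading block. We may therefore choose the third column of $\G$ so that $\A_1$ has
\[
a_{33}=a_{11},\qquad a_{13}=\eta,\qquad a_{23}=\omega,\qquad|\omega|=1 .
\]
Then $P_0^2=1+\eta^2$. In rotation $(1,3)$ we have $g=0$ and $\operatorname{Re}b\ne0$, so \eqref{diag} and the AC force $\pi/4-\eta\le|\theta_2|\le\pi/4$.

This rotation does not depend on $\omega$, and it replaces $a_{21}$ by $ca_{21}+s\omega$. Choose $\omega$ so that the two terms have the same phase. The last rotation preserves $|a_{21}|^2+|a_{31}|^2$, so
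\[
P_3^2\ge\bigl(e_{12}\cos\theta_2+|\sin\theta_2|\bigr)^2
\ge\frac{1-\sin2\eta}2+5\sin\eta\cos2\eta=\frac12+4\eta+O(\eta^2).
\]
Subtracting $\lambda_{\min}(\G)\I$ makes $\G$ singular and positive semidefinite, and it changes neither the angles nor the off-diagonal entries. The norm $\|\G\|$ stays bounded as $\eta\to0$, so the right side of \eqref{NGbound} is $\frac12+O(\eta^2)$. \hfill$\Box$

\section{Proof of Theorem \ref{quad}}\label{AppQuad}

We follow the classical outline of \cite{W,K}, using the quantities of Appendix \ref{AppMain}. Let $\bar E=\frac52N\eta^2\|\G\|^2$, so that the last term of the asserted bound is $\frac85\bar E$. Let $Q=\max_{k\le j\le k+N}P_j$. By Lemma \ref{residual}, $Q^2\le P_k^2+\bar E$.

If $P_k^2\le\frac35\bar E$, the bound follows at once. Otherwise $Q^2\le3P_k^2$. If in addition $Q>\delta/3$, then $P_{k+N}^2\le9Q^4/\delta^2\le81P_k^4/\delta^2$. So we may assume that $Q^2\le3P_k^2$ and $Q\le\delta/3$.

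Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\G$. We first show that
\begin{equation}\label{close}
|a_{ii}-\lambda_i|<\delta/2\quad\text{for all $i$, throughout the sweep.}
\end{equation}
The off-diagonal part of $\A$ has norm at most $\sqrt2Q<\delta/2$. By Weyl's inequality, the sorted diagonal is therefore always within less than $\delta/2$ of $(\lambda_i)$, entry by entry. In particular, \eqref{close} holds at the start. By \eqref{off}, each rotation satisfies
\begin{equation}\label{angle}
|g\sin2\theta|\le p_{lm}+e_{lm}\le2Q .
\end{equation}
Since $1-\cos2\theta\le|\sin2\theta|$, \eqref{diag} shows that $a_{ll}$ moves by at most $3Q\le\delta$, and $a_{mm}$ moves by the opposite amount. This is too little to reach the $\delta/2$-neighborhood of a different eigenvalue, so \eqref{close} persists.

Next we show that $|s|\,\|\vv\|\le2Q^2/\delta$ in every rotation $(l,m)$ with $m-l\ge2$. If $\lambda_l\ne\lambda_m$, then $|g|\ge\delta$ by \eqref{close}. Hence $|s|\le|\sin2\theta|\le2Q/\delta$ by \eqref{angle}, while $\|\vv\|\le Q$.

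If $\lambda_l=\lambda_m=\lambda$, let $L=\{i:\lambda_i=\lambda\}$, which contains $l,\dots,m$, and let $J$ be its complement. By \eqref{close} and Weyl's inequality, the eigenvalues of $\A_{JJ}-\lambda\I$ have modulus at least $2\delta$. Since $\A-\lambda\I$ has rank $|J|$, the Schur complement of this block vanishes (compare \cite[Theorem 9.5.1]{P}):
\[
\A_{LL}-\lambda\I=\A_{LJ}(\A_{JJ}-\lambda\I)^{-1}\A_{JL}.
\]
The entries of $\vv$ are entries of the left side, so $\|\vv\|\le Q^2/(2\delta)$.

Now $\uu'=c\uu+s\vv$ and \eqref{link} give $x_{lm}\le x_{l,m-1}+2Q^2/\delta$, and hence $x_{ln}\le x_{l,l+1}+2nQ^2/\delta$. The rotations following $(l,n)$ have both indices above $l$, so $P_{k+N}^2=\sum_lx_{ln}^2$. By \eqref{ends} and the triangle inequality,
\[
P_{k+N}\le\sqrt E+2n^{3/2}Q^2/\delta\le\sqrt{\bar E}+6n^{3/2}P_k^2/\delta .
\]
Squaring and using $(x+y)^2\le\frac85x^2+\frac83y^2$ completes the proof. \hfill$\Box$

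\end{document}
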